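\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ene}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Finite elements for the transport density]
{Finite elements for the $L^1$ optimal transport density:
a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Piazzon, Facca and Putti approximate the $L^1$ optimal transport density
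$\mu^*$ by minimizers of a finite element transport energy. We give a short
proof of their convergence theorem. One explicit competitor, the cellwise root
mean square of $\mu^*$, replaces the analysis of iterated $\Gamma$-limits, and
one explicit family of test functions identifies the limit. No uniqueness
theorem for the transport density is assumed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The $L^1$ transport density}
In $L^1$ optimal transport one distribution of mass is moved onto another at a
cost equal to the distance travelled. The transport density records how much
mass passes through each region along the way.

Let $\Omega:=(0,1)^d$ and $K:=\overline\Omega$, and let
$f=f^+-f^-\in L^\infty(\Omega)$ have compact support and zero mean. The
\emph{optimal transport density} is the function
$0\le\mu^*\in L^\infty(\Omega)$ that, together with a $1$-Lipschitz potential
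$u^*$, solves the \emph{Monge--Kantorovich equations}
\begin{equation}\label{eq:MK}
\begin{cases}
\int_\Omega\mu^*\nabla u^*\cdot\nabla v\,dx=\int_\Omega fv\,dx
   &\text{for all Lipschitz } v:K\to\R,\\
|\nabla u^*|=1&\text{a.e. on }\{\mu^*>0\}.
\end{cases}
\end{equation}
These equations go back to Evans and Gangbo \cite{EG}; see \cite{Am,DP,FM} for
bounded data. We fix a solution and use only two immediate consequences of
\eqref{eq:MK}:
\begin{equation}\label{eq:basic}
W_1:=\int\mu^*\,dx=\int fu^*\,dx,\qquad
\int fv\,dx\le\int\mu^*|\nabla v|\,dx\quad\text{for Lipschitz }v.
\end{equation}

The one theorem of transport theory that we invoke is Kantorovich--Rubinstein
duality \cite[Thms.~1.3 and 1.14]{Vi}. It provides a non-negative measure
$\gamma$ on $K\times K$, with marginals $f^+dx$ and $f^-dx$, whose cost
$\int|x-y|\,d\gamma$ equals the supremum of $\int fv\,dx$ over $1$-Lipschitz
$v$. By \eqref{eq:basic} this supremum is attained at $u^*$, so
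\begin{equation}\label{eq:plan}
\int|x-y|\,d\gamma=W_1,\qquad
u^*(x)-u^*(y)=|x-y|\quad\text{for $\gamma$-a.e. }(x,y).
\end{equation}

Finite element methods for \eqref{eq:MK} have been analysed by Barrett and
Prigozhin \cite{BP} in mixed form, and by Bartels and Sch\"on \cite{BS} through
primal-dual gap estimates. The method of Piazzon, Facca and Putti \cite{PFP},
which is our subject, minimizes a variant of the mass optimization functional of
Bouchitt\'e, Buttazzo and Seppecher \cite{BBS}.

\subsection{The present study}
Let $\M^+$ be the set of finite non-negative Borel measures on $K$, with the
weak$^*$ topology given by $C(K)$. We identify a density $\mu$ with the measure
$\mu\,dx$.

\begin{definition}[Transport energy \cite{FPP}]
For $\mu\in\M^+$, set
\[
\Ene(\mu):=\sup_{v\in C^1(K)}J(\mu,v),\qquad
J(\mu,v):=2\int fv\,dx+\int\bigl(1-|\nabla v|^2\bigr)\,d\mu .
\]
\end{definition}

The main theorem of \cite{PFP}, Theorem~2.6 there, says that minimizers of the
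finite element versions of $\Ene$ converge weakly$^*$ to $\mu^*$. Its proof
exchanges $\Gamma$-limits and lower semicontinuous envelopes of a doubly indexed
family, and compares the resulting functional $\Ene_\infty$ with $\Ene$. It then
quotes from \cite{FPP} that $\mu^*$ is the only minimizer of $\Ene$. That fact
rests in turn on the uniqueness theory of Feldman and McCann \cite{FM} and
Ambrosio \cite{Am}. The shortest earlier route to it that we know is
Santambrogio's \cite{Sa14}, \cite[Ch.~4]{Sa15}: one decomposes an optimal flow
into paths, and then shows that all optimal plans have the same density.

In Section~\ref{sec:fem} we prove the theorem from \eqref{eq:basic} and
\eqref{eq:plan}, by two constructions.
\begin{itemize}
\item The root mean square of $\mu^*$ on each cell has discrete energy at most
$2W_1+o(1)$, whatever space is used for the potential (Lemma~\ref{lem:upper}).
Since the bound is uniform in that space, there are no limits to exchange.
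\item Testing $\Ene$ with an inf-convolution of $u^*$ along straight segments
shows that $\Ene(\mu)\le2W_1$ forces $\mu=\mu^*$
(Proposition~\ref{prop:rigid}). No flow is decomposed and no measure is
disintegrated.
\end{itemize}

Both have antecedents. Bounding an energy by means of an admissible flux is the
classical complementary energy principle, applied to $\mu^*$ itself in
\cite[Prop.~2.1]{FPP}. Differentiating a perturbed inf-convolution is the idea
of Gangbo's proof of polar factorization \cite{Ga}; here the cost is perturbed,
in the spirit of the duality between traffic intensities and metrics in
\cite{CJS}. Integrals of a test function along transport rays are a familiar
tool for uniqueness \cite{CC,FM}, and the measure $\mu_\gamma$ below comes from
\cite{BB}. We have not found the two constructions themselves in the literature
on this problem.

Section~\ref{sec:alg} is not needed for the main theorem. It gives a short
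convergence proof for the minimization algorithm of \cite{PFP}, and hence for
the complete scheme \cite[Cor.~5.4]{PFP}, with a necessary correction to the
hypothesis on the starting point. We do not revisit the conditioning and rate
estimates of \cite{PFP}.

\section{Convergence of the finite element discretization}\label{sec:fem}

\subsection{The discrete energies}
As in \cite{PFP}, let $\T^n$ be triangulations of $\Omega$ obtained by uniform
refinement. We use only that they are shape regular and that their mesh size
tends to zero. Let $\M_n^+$ be the cone of non-negative functions that are
constant on each cell of $\T^n$. Let $\W_m$ be the space of continuous functions
that are affine on each cell of $\T^{m+1}$. Given $\delta_m\downarrow0$, set
\[
\Ene_{n,m}(\mu):=\sup_{v\in\W_m}
\Bigl(J(\mu,v)-\delta_m\int|\nabla v|^2dx\Bigr)
\quad\text{for }\mu\in\M_n^+,
\]
and $\Ene_{n,m}:=+\infty$ elsewhere. In \cite{PFP} the test functions are
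normalized to have zero mean, which changes nothing because $\int f\,dx=0$.
The functional $\Ene_{n,m}$ is convex and lower semicontinuous on $\M_n^+$, and
the choice $v=0$ gives $\Ene_{n,m}(\mu)\ge\mu(K)$. Hence it has minimizers.

\subsection{Convergence of the discrete minimizers to $\mu^*$}
The following statement contains both \cite[Thm.~2.6]{PFP}, which is the case
$n_j=m_j=j$, and its extension in \cite[Rem.~2.7]{PFP}.

\begin{theorem}\label{thm:main}
Let $n_j,m_j\to\infty$ and $\mu_j\in\argmin\Ene_{n_j,m_j}$. Then
$\mu_j\rightharpoonup\mu^*$ in the weak$^*$ topology.
\end{theorem}

We begin with the competitor.

\begin{lemma}\label{lem:upper}
There are $\rho_n\in\M_n^+$ such that $\rho_n\to\mu^*$ in $L^2(\Omega)$ and
$\Ene_{n,m}(\rho_n)\le2\int\rho_n\,dx$ for all $n,m$.
\end{lemma}

\begin{proof}
On each cell $T\in\T^n$ let $\rho_n:=|T|^{-1/2}\|\mu^*\|_{L^2(T)}$. Then
$\rho_n^2$ is the cellwise average of $(\mu^*)^2$, so it tends to $(\mu^*)^2$ in
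$L^1$. Since $|\rho_n-\mu^*|^2\le|\rho_n^2-(\mu^*)^2|$, the first claim follows.
For Lipschitz $v$, the Cauchy--Schwarz inequality gives
\[
2\int_T\mu^*|\nabla v|\,dx\le2\rho_n|T|^{1/2}\|\nabla v\|_{L^2(T)}
\le\int_T\rho_n\bigl(1+|\nabla v|^2\bigr)dx .
\]
Summing over $T$ and using \eqref{eq:basic}, we get
$J(\rho_n,v)\le2\int\rho_n\,dx$.
\end{proof}

The next statement identifies the limit. It is known \cite[Prop.~2.1]{FPP}, and
we prove it directly.

\begin{proposition}\label{prop:rigid}
A measure $\mu\in\M^+$ satisfies $\Ene(\mu)\le2W_1$ if and only if $\mu=\mu^*$.
\end{proposition}

\begin{proof}
From \eqref{eq:basic} and $2|\nabla v|\le1+|\nabla v|^2$ we get
$\Ene(\mu^*)\le2W_1$. It therefore suffices to show that every $\mu$ with
$\Ene(\mu)\le2W_1$ equals the measure $\mu_\gamma$ defined by
\[
\int\phi\,d\mu_\gamma:=\int\Phi\,d\gamma,\qquad
\Phi(x,y):=|x-y|\int_0^1\phi\bigl(y+s(x-y)\bigr)\,ds .
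\]
Thus $\Phi(x,y)$ is the integral of $\phi$ along the segment $[x,y]$.

Let $u$ be a $1$-Lipschitz extension of $u^*$ to an open ball $B\supset K$. If
$v$ is Lipschitz and $g$ is continuous on $B$, then
\begin{equation}\label{eq:test}
|\nabla v|^2\le1-g\ \text{ a.e. in }B\quad\Longrightarrow\quad
\int g\,d\mu\le2\int f(u-v)\,dx .
\end{equation}
For smooth $v$ this follows from $J(\mu,v)\le2W_1=2\int fu\,dx$. In general,
mollify $v$ and $g$: the hypothesis is preserved near $K$ by Jensen's
inequality, and the mollifications converge uniformly on $K$.

Taking $v=(1+t)u$, $g=-2t-t^2$ and letting $t\downarrow0$ gives
$\mu(K)\ge W_1=\mu_\gamma(K)$. So we only need to prove $\mu\le\mu_\gamma$.

\emph{Step 1: the test function.}
Fix $0\le\phi\in C^1_c(\R^d)$ and let $L\ge\max\phi$ be a Lipschitz constant of
$\Phi$ on $B\times B$. For $0<t<1/L$ define the Lipschitz function
\[
u_t(x):=\min_{z\in K}\bigl\{u(z)+|x-z|-t\,\Phi(x,z)\bigr\},\qquad x\in B .
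\]
Suppose that $u_t$ is differentiable at $x$, and let $z$ attain the minimum.
With $z$ fixed, the expression in braces touches $u_t$ from above at $x$. If
$z\ne x$, put $e:=(x-z)/|x-z|$. Then
\[
\nabla u_t(x)=e-t\nabla_x\Phi(x,z),\qquad e\cdot\nabla_x\Phi(x,z)=\phi(x),
\]
the second identity because $\Phi(z+re,z)=\int_0^r\phi(z+se)\,ds$ for $r>0$. If
$z=x$, then $u_t(x+h)-u_t(x)\le(1-t\phi(x))|h|+o(|h|)$, so
$|\nabla u_t(x)|\le1-t\phi(x)$. In both cases
\[
|\nabla u_t(x)|^2\le1-2t\phi(x)+t^2L^2 .
\]
By Rademacher's theorem we may apply \eqref{eq:test}, which gives
\begin{equation}\label{eq:quot}
\int\phi\,d\mu\le\int f\psi_t\,dx+\tfrac12tL^2\mu(K),\qquad
\psi_t:=\frac{u-u_t}{t}.
\end{equation}

\emph{Step 2: the limit $t\downarrow0$.}
For $x\in K$ we have
\[
\psi_t(x)=\max_{z\in K}\Bigl\{\Phi(x,z)-\frac{|x-z|-u(x)+u(z)}{t}\Bigr\}.
\]
The numerator is continuous and non-negative. Its zero set
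\[
R(x):=\{z\in K:\ u(x)-u(z)=|x-z|\}
\]
contains $x$. Put $\psi(x):=\max_{z\in R(x)}\Phi(x,z)$, so that
$0\le\psi\le\psi_t\le\max_{K\times K}\Phi$. At a maximizer $z_t$ the numerator
is $O(t)$, hence all cluster points of $z_t$ lie in $R(x)$. As
$\psi_t(x)\le\Phi(x,z_t)$, it follows that $\psi_t(x)\to\psi(x)$. Dominated
convergence in \eqref{eq:quot} yields
\begin{equation}\label{eq:psi}
\int\phi\,d\mu\le\int f\psi\,dx=\int\bigl(\psi(x)-\psi(y)\bigr)\,d\gamma(x,y).
\end{equation}

\emph{Step 3: comparison along a ray.}
For $\gamma$-a.e.\ $(x,y)$ we have $y\in R(x)$, by \eqref{eq:plan}, and $u$ is
differentiable at $x$, because the first marginal of $\gamma$ is $f^+dx$. Fix
such a pair and choose $z\in R(x)$ with $\psi(x)=\Phi(x,z)$. The $1$-Lipschitz
function $u$ decreases at unit rate along $[x,y]$ and along $[x,z]$. Hence $y$
and $z$ both lie in $\{x-s\nabla u(x):s\ge0\}$, and there are two cases.
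\begin{itemize}
\item If $z\in[x,y]$, then $\psi(x)\le\Phi(x,y)$, since $\phi\ge0$.
\item If $y\in[x,z]$, then $z\in R(y)$ and
$\psi(x)=\Phi(x,y)+\Phi(y,z)\le\Phi(x,y)+\psi(y)$.
\end{itemize}
As $\psi\ge0$, in both cases $\psi(x)-\psi(y)\le\Phi(x,y)$. By \eqref{eq:psi},
$\int\phi\,d\mu\le\int\phi\,d\mu_\gamma$. Since $\phi\ge0$ was arbitrary,
$\mu\le\mu_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:upper},
\[
\mu_j(K)\le\Ene_{n_j,m_j}(\mu_j)\le2\int\rho_{n_j}\,dx\longrightarrow2W_1 .
\]
The masses are bounded, so it suffices to show that the limit $\mu$ of any
weak$^*$ convergent subsequence is $\mu^*$. Let $v\in C^1(K)$ and let
$v_j\in\W_{m_j}$ be its nodal interpolant. By shape regularity, $v_j\to v$ in
$W^{1,\infty}(\Omega)$. Therefore, along the subsequence,
\[
J(\mu,v)=\lim_j\Bigl(J(\mu_j,v_j)-\delta_{m_j}\int|\nabla v_j|^2dx\Bigr)
\le\limsup_j\Ene_{n_j,m_j}(\mu_j)\le2W_1 .
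\]
Thus $\Ene(\mu)\le2W_1$, and Proposition~\ref{prop:rigid} gives $\mu=\mu^*$.
\end{proof}

\begin{remark}
The inclusion $\argmin\Ene_\infty\subseteq\argmin\Ene$, stated with the theorem
in the introduction of \cite{PFP}, also follows. Here $\Ene_\infty$ is the
supremum over $m$ of the lower semicontinuous envelopes of $\inf_n\Ene_{n,m}$.
For $v\in C^1(K)$, interpolation gives
$\Ene_{n,m}(\mu)\ge J(\mu,v)-\omega_m(1+\mu(K))$, where $\omega_m\to0$ does not
depend on $n$ or $\mu$. The right side is continuous in $\mu$, so
$\Ene_\infty\ge\Ene$. Lemma~\ref{lem:upper} gives $\Ene_\infty(\mu^*)\le2W_1$.
By Proposition~\ref{prop:rigid}, $\mu^*$ is the only minimizer of either
functional.
\end{remark}

\section{Minimization by the backward Euler scheme}\label{sec:alg}

Fix $n$, and identify $\M_n^+$ with $\R^N_{\ge0}$ through the values on the
cells $T_1,\dots,T_N$. Then $\Ene_{n,n}$ becomes
\[
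E(\mu)=b^{\mathsf T}A(\mu)^{-1}b+\sum_i|T_i|\mu_i ,
\]
where $b$ is the load vector and $A(\mu)$ is the stiffness matrix with
coefficient $\mu+\delta_n$, on the zero-mean functions in $\W_n$. The function
$E$ is convex and real analytic on $\{\mu:\mu_i>-\delta_n\ \forall i\}$. Hence
$F(\sigma):=E(\sigma^2)$, with the square taken componentwise, is real analytic
on $\R^N$. It is also coercive.

Algorithm~2 of \cite{PFP} applies Newton's method to the equation
$s-\sigma^\ell+\tau\nabla F(s)=0$, starting from $s=\sigma^\ell$. It takes as
$\sigma^{\ell+1}$ the first Newton iterate such that, for all $i$,
\begin{equation}\label{eq:stop}
\Bigl|\partial_iF(\sigma^{\ell+1})
+\frac{\sigma_i^{\ell+1}-\sigma_i^\ell}{\tau}\Bigr|
\le\epsilon\,|\sigma_i^{\ell+1}-\sigma_i^\ell|,\qquad
\sign\sigma_i^{\ell+1}=\sign\sigma_i^\ell .
\end{equation}
If no iterate passes this test, we let $\sigma^{\ell+1}$ be their limit.

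\begin{theorem}\label{thm:alg}
Let $\tau>0$ and $0\le\epsilon<1/\tau$, and let $\sigma^0$ have no zero entry.
\begin{enumerate}
\item[(i)] Every sequence satisfying \eqref{eq:stop} converges, and the square
of its limit minimizes $E$ on $\R^N_{\ge0}$.
\item[(ii)] For each $c$ there is $\tau^*(c)>0$ such that the algorithm produces
such a sequence whenever $F(\sigma^0)\le c$ and $\tau\le\tau^*(c)$.
\end{enumerate}
\end{theorem}

As \cite{PFP} does for its rates, we use the \L ojasiewicz inequality \cite{Lo}:
each $\bar\sigma\in\R^N$ has a neighbourhood on which
$|F-F(\bar\sigma)|^{1-\theta}\le C|\nabla F|$, for some $C>0$ and
$\theta\in(0,1/2]$. The summation argument below is the standard one of
\cite{AB}.

\begin{proof}
(i) Put $p^\ell:=\nabla E((\sigma^\ell)^2)$ and
$r_\ell:=|\sigma^{\ell+1}-\sigma^\ell|$. The first condition in \eqref{eq:stop}
says that
\begin{equation}\label{eq:step}
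\partial_iF(\sigma^{\ell+1})=2\sigma_i^{\ell+1}p_i^{\ell+1}
=\kappa_i^\ell(\sigma_i^\ell-\sigma_i^{\ell+1})
\quad\text{with }|\kappa_i^\ell-1/\tau|\le\epsilon .
\end{equation}
In particular $|\nabla F(\sigma^{\ell+1})|\le2r_\ell/\tau$. Let
$a:=(1/\tau-\epsilon)/2>0$. The convexity of $E$ and the sign condition give
\begin{equation}\label{eq:descent}
\begin{aligned}
F(\sigma^\ell)-F(\sigma^{\ell+1})
&\ge\sum_ip_i^{\ell+1}\bigl((\sigma_i^\ell)^2-(\sigma_i^{\ell+1})^2\bigr)\\
&=\sum_i\frac{\kappa_i^\ell}{2}
\Bigl(1+\frac{\sigma_i^\ell}{\sigma_i^{\ell+1}}\Bigr)
(\sigma_i^\ell-\sigma_i^{\ell+1})^2\ge a\,r_\ell^2 .
\end{aligned}
\end{equation}
So the sequence is bounded, and $H_\ell:=F(\sigma^\ell)-\lim_kF(\sigma^k)$
decreases to zero.

On the compact set of cluster points, $F$ equals $\lim_kF(\sigma^k)$. Cover this
set by finitely many \L ojasiewicz neighbourhoods of its points and take the
least $\theta$. Then $H_\ell^{1-\theta}\le C'r_{\ell-1}$ for large $\ell$. By
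\eqref{eq:descent} and the concavity of $h\mapsto h^\theta$,
\[
a\theta\,r_\ell^2\le H_\ell^{1-\theta}(H_\ell^\theta-H_{\ell+1}^\theta)
\le C'r_{\ell-1}(H_\ell^\theta-H_{\ell+1}^\theta).
\]
Hence $2r_\ell\le r_{\ell-1}+C''(H_\ell^\theta-H_{\ell+1}^\theta)$, and
summation gives $\sum r_\ell<\infty$. Thus $\sigma^\ell$ converges to some
$\bar\sigma$.

Let $\bar p:=\nabla E(\bar\sigma^2)$. By \eqref{eq:step},
$\bar\sigma_i\bar p_i=0$ for all $i$. Suppose that $\bar p_i<0$, so that
$\bar\sigma_i=0$. By \eqref{eq:step} again, the positive numbers
$|\sigma_i^\ell|$ are eventually increasing, which is a contradiction. So
$\bar p\ge0$, and for all $\mu\in\R^N_{\ge0}$ convexity gives
$E(\mu)-E(\bar\sigma^2)\ge\bar p\cdot(\mu-\bar\sigma^2)=\bar p\cdot\mu\ge0$.

(ii) Let $M>0$ bound $|\nabla F(s)|$, $\|\nabla^2F(s)\|$ and $|\nabla E(s^2)|$
for all $s$ within distance $1$ of $\{F\le c\}$, and set $\tau^*(c):=1/(4M)$.
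Suppose that $F(\sigma^\ell)\le c$. The map
$s\mapsto\sigma^\ell-\tau\nabla F(s)$ is a contraction of the closed unit ball
about $\sigma^\ell$, and its fixed point $\hat s$ satisfies
$|\hat s-\sigma^\ell|\le1/4$. If $|s-\hat s|\le1/4$, the Newton update $s^+$ of
$s$ satisfies
\[
s^+-\hat s=\tau\bigl(I+\tau\nabla^2F(s)\bigr)^{-1}
\bigl(\nabla^2F(s)-Q\bigr)(s-\hat s),
\]
where $Q$ is the mean of $\nabla^2F$ on $[\hat s,s]$. So
$|s^+-\hat s|\le\frac23|s-\hat s|$, and the Newton iterates converge to
$\hat s$. This limit passes \eqref{eq:stop}, because
$\sigma_i^\ell=\hat s_i\bigl(1+2\tau\partial_iE(\hat s^2)\bigr)$ and the last
factor is at least $1/2$. Hence $\sigma^{\ell+1}$ is well defined. By
\eqref{eq:descent}, $F(\sigma^{\ell+1})\le c$, and we conclude by induction.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:alg} together give the convergence of the
complete scheme.

\begin{corollary}\label{cor:scheme}
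For each $n$, let $(\sigma_n^\ell)_\ell$ be a sequence as in
Theorem~\ref{thm:alg} on the mesh $\T^n$. Then
$\lim_\ell(\sigma_n^\ell)^2\rightharpoonup\mu^*$ as $n\to\infty$.
\end{corollary}

\begin{remark}
The condition that $\sigma^0$ has no zero entry is absent from
\cite[Thm.~5.3 and Cor.~5.4]{PFP}, but it cannot be dropped. By
\eqref{eq:stop}, a zero entry stays zero. If the starting function vanishes on a
coarse cell $T$ with $\int_T\mu^*dx>0$, then all the computed densities vanish
on $T$, and they cannot converge to $\mu^*$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Am} L.~Ambrosio, \emph{Lecture notes on optimal transport problems},
in Mathematical Aspects of Evolving Interfaces, Lecture Notes in Math. 1812,
Springer, 2003, pp.~1--52.

\bibitem{AB} H.~Attouch and J.~Bolte, \emph{On the convergence of the proximal
algorithm for nonsmooth functions involving analytic features}, Math. Program.
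116 (2009), pp.~5--16.

\bibitem{BP} J.~W.~Barrett and L.~Prigozhin, \emph{A mixed formulation of the
Monge--Kantorovich equations}, ESAIM Math. Model. Numer. Anal. 41 (2007),
pp.~1041--1060.

\bibitem{BS} S.~Bartels and P.~Sch\"on, \emph{Adaptive approximation of the
Monge--Kantorovich problem via primal-dual gap estimates}, ESAIM Math. Model.
Numer. Anal. 51 (2017), pp.~2237--2261.

\bibitem{BB} G.~Bouchitt\'e and G.~Buttazzo, \emph{Characterization of optimal
shapes and masses through Monge--Kantorovich equation}, J. Eur. Math. Soc. 3
(2001), pp.~139--168.

\bibitem{BBS} G.~Bouchitt\'e, G.~Buttazzo, and P.~Seppecher, \emph{Shape
optimization solutions via Monge--Kantorovich equation}, C. R. Acad. Sci. Paris
S\'er. I Math. 324 (1997), pp.~1185--1191.

\bibitem{CC} P.~Cannarsa and P.~Cardaliaguet, \emph{Representation of
equilibrium solutions to the table problem for growing sandpiles}, J. Eur. Math.
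Soc. 6 (2004), pp.~435--464.

\bibitem{CJS} G.~Carlier, C.~Jimenez, and F.~Santambrogio, \emph{Optimal
transportation with traffic congestion and Wardrop equilibria}, SIAM J. Control
Optim. 47 (2008), pp.~1330--1350.

\bibitem{DP} L.~De~Pascale and A.~Pratelli, \emph{Regularity properties for
Monge transport density and for solutions of some shape optimization problem},
Calc. Var. Partial Differential Equations 14 (2002), pp.~249--274.

\bibitem{EG} L.~C.~Evans and W.~Gangbo, \emph{Differential equations methods for
the Monge--Kantorovich mass transfer problem}, Mem. Amer. Math. Soc. 137 (1999),
no.~653.

\bibitem{FPP} E.~Facca, F.~Piazzon, and M.~Putti, \emph{$L^1$ transport energy},
Appl. Math. Optim. 86 (2022). Numbering as in the preprint by E.~Facca and
F.~Piazzon, \emph{Transport energy}, arXiv:1909.04417.

\bibitem{FM} M.~Feldman and R.~J.~McCann, \emph{Uniqueness and transport density
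in Monge's mass transportation problem}, Calc. Var. Partial Differential
Equations 15 (2002), pp.~81--113.

\bibitem{Ga} W.~Gangbo, \emph{An elementary proof of the polar factorization of
vector-valued functions}, Arch. Rational Mech. Anal. 128 (1994), pp.~381--399.

\bibitem{Lo} S.~\L ojasiewicz, \emph{Une propri\'et\'e topologique des
sous-ensembles analytiques r\'eels}, in Les \'Equations aux D\'eriv\'ees
Partielles, CNRS, Paris, 1963, pp.~87--89.

\bibitem{PFP} F.~Piazzon, E.~Facca, and M.~Putti, \emph{Computing the $L^1$
optimal transport density: a FEM approach}, arXiv:2304.14047, 2023.

\bibitem{Sa14} F.~Santambrogio, \emph{A Dacorogna--Moser approach to flow
decomposition and minimal flow problems}, arXiv:1310.2738, 2013.

\bibitem{Sa15} F.~Santambrogio, \emph{Optimal Transport for Applied
Mathematicians}, Birkh\"auser, 2015.

\bibitem{Vi} C.~Villani, \emph{Topics in Optimal Transportation}, Grad. Stud.
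Math. 58, Amer. Math. Soc., 2003.

\end{thebibliography}
\end{document}
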